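# PSEUDOMONOTONE EVOLUTION EQUATIONS IN REFLEXIVE BANACH SPACES: A LIONS-TYPE THEOREM AND THE BREAKDOWN OF THE IMPLICIT EULER METHOD AT HÖLDER EXPONENT 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E$ be a separable reflexive Banach space, densely and continuously embedded in a Hilbert space $H$. We study the equation $x'+Gx=0$ for a mapping $G:D\subset E\to E^*$ that is pseudomonotone in the sense of Karamardian. Solutions in the energy class of Lions are unique, with no continuity or growth assumption on $G$. They exist for every initial value in $H$ if $G$ is everywhere defined, demicontinuous and demiclosed at zero, and satisfies the growth and coercivity conditions of Lions. In contrast, the convergence theorem for the implicit Euler method does not extend from monotone to pseudomonotone mappings. We construct a bounded, Hölder continuous pseudomonotone mapping on $W^{1,2}(0,2)$ for which implicit Euler sequences issuing from one point accumulate at a continuum of curves with different ranges, and no energy solution issues from that point. These curves are Hölder continuous of order $1/2$. The exponent is sharp: if one limit curve is Hölder continuous of higher order, then its range contains, or is contained in, the range of every other limit curve from the same point. The same threshold governs successive projections onto a shrinking family of convex sets.

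2020 *Mathematics Subject Classification.* 47J35, 47H05, 47J25, 34G20, 90C26.

*Key words and phrases.* Pseudomonotone mapping, evolution equation, implicit Euler method, mild solution, quadratic variation, sweeping process.

## 1. Introduction

Let $E$ be a real reflexive Banach space and $D\subset E$. A mapping $G:D\to E^*$ is *monotone* if $\langle Gx-Gy,x-y\rangle\ge0$ on $D\times D$. Following Karamardian [11], it is *pseudomonotone* if

$$\langle Gx,y-x\rangle\ge0\ \Longrightarrow\ \langle Gy,y-x\rangle\ge0\qquad(x,y\in D).\tag{1}$$

Much of the work on such mappings asks how far the constructive theory of monotone mappings survives under (1). For split equality variational inequalities, Boikanyo and Zegeye [2] proved strong convergence in uniformly convex and uniformly smooth spaces, assuming uniform and sequential weak continuity. Wega [20] set out to remove both assumptions and to work with continuous pseudomonotone mappings from a subset of a reflexive space into its dual.

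In the monotone case, iterative methods rest on a theory of the Cauchy problem

$$x'(t)+Gx(t)=0,\qquad x(0)=x_0,\tag{2}$$

posed in a triple $E\subset H\subset E^*$ with $H$ a Hilbert space. Viewed in $H$, the mapping $G$ is in general unbounded and nowhere continuous, as differential operators are. That theory has two main theorems.

The first is due to Lions [15]. If $G$ is monotone, hemicontinuous, coercive of order $p$ and of growth $p-1$, then (2) has exactly one solution of finite energy.

The second comes from the work of Kōmura [13] and Crandall and Liggett [6]. In the form given by Kobayashi [12], it uses nothing but monotonicity: implicit Euler sequences that start at a point of the closure of the domain in $H$ converge to a single curve as their steps tend to zero.

Both proofs use the fact that the distance between two solutions cannot increase. Under (1) it can increase. Dynamical systems for pseudomonotone mappings have been studied in Hilbert spaces under Lipschitz continuity, where well-posedness follows from the Cauchy–Lipschitz theorem; see Boţ, Csetnek and Vuong [3]. There is also a large parabolic theory for the different notion of pseudomonotonicity due to Brezis [4]; see [9, 10]. It gives existence, while uniqueness is obtained from additional one-sided Lipschitz conditions, as in Liu [16].

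**Question.** Do these two theorems remain true for pseudomonotone mappings in reflexive Banach spaces?

We show that the first has a pseudomonotone version and the second does not, and we locate the point at which the second fails. The space $E$ is assumed separable throughout.

1. Energy solutions of (2) are unique for *every* pseudomonotone mapping (Theorem 3.1).
2. They exist if $G:E\to E^*$ is also demicontinuous and demiclosed at zero, and satisfies the growth and coercivity conditions of Lions (Theorem 3.3). Neither uniform nor sequential weak continuity is needed.
3. Implicit Euler sequences with small increments follow, up to a change of time, any solution of vanishing quadratic variation, until one of the two ends (Theorem 3.5). This covers energy solutions and Euler limits that are Hölder continuous of order greater than $1/2$.
4. There is a bounded, Hölder continuous pseudomonotone mapping on $W^{1,2}(0,2)$ with a continuum of $1/2$-Hölder Euler limits whose ranges meet only at their common initial point (Theorem 3.9). No energy solution starts at that point. It follows that the growth exponent $p-1$ in the existence theorem cannot be replaced by $p$.

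Section 4 shows that $1/2$ is also the exact Hölder threshold for the convergence of Moreau's catching-up algorithm [18] on shrinking convex sets. Moreau's theory requires the sets to move with bounded variation, in a one-sided sense. For descent curves of nested convex sets in $\mathbb R^n$, see [7, 17].

Some ingredients have earlier sources. Hartman and Olech [8] compared trajectories of smooth fields in $\mathbb R^n$ after a change of time. The pointwise argument in our Galerkin limit is that of Landes and Mustonen [14] and Hirano [9]. Our integral curves are modelled on the integral solutions of Bénilan [1].

## 2. Preliminaries

Throughout, $E$ is a separable real reflexive Banach space, densely and continuously embedded in a real Hilbert space $H$. The norms of $E$, $H$ and $E^*$ are $\|\cdot\|$, $|\cdot|$ and $\|\cdot\|_*$, and the inner product of $H$ is $(\cdot,\cdot)$. We regard $H$ as a subspace of $E^*$, so that $\langle h,e\rangle=(h,e)$ for $h\in H$ and $e\in E$.

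Condition (1) has two immediate consequences. For $x,y\in D$,

$$\langle Gx,y-x\rangle>0\ \Longrightarrow\ \langle Gy,y-x\rangle>0,\tag{3}$$

$$\max\{\langle Gx,x-y\rangle,\ \langle Gy,y-x\rangle\}\ge0.\tag{4}$$

For $1<p<\infty$ and $q=p/(p-1)$, put

$$W_p(0,T)=\{x\in L^p(0,T;E):\ x'\in L^q(0,T;E^*)\}.$$

**Lemma 2.1** ([19, Section 7.2]). *The space $C^1([0,T];E)$ is dense in $W_p(0,T)$, and $W_p(0,T)\subset C([0,T];H)$. If $x\in W_p(0,T)$ and $z\in E$, then*

$$|x(t)-z|^2-|x(s)-z|^2=2\int_s^t\langle x',x-z\rangle.\tag{5}$$

We also use the substitution rule

$$\int_{\alpha(0)}^{\alpha(\tau)}f(s)\,ds=\int_0^\tau f(\alpha(r))\,\alpha'(r)\,dr,\tag{6}$$

valid when $f$ is integrable and $\alpha$ is nondecreasing and absolutely continuous. In particular, $\alpha'=0$ almost everywhere on the preimage of a null set.

**Definition.** Let $G:D\to E^*$ be pseudomonotone and $x:[0,T]\to H$ continuous.

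(i) $x$ is an *energy solution* if $x\in W_p(0,T)$ for some $p$, and $x(t)\in D$ and $x'(t)=-Gx(t)$ for almost every $t$. On $[0,\infty)$ we require this on every bounded interval.

(ii) $x$ is an *integral curve* if, for each $z\in D$ with $Gz\in H$, the function $|x(\cdot)-z|$ is nonincreasing on every interval on which $(Gz,x(\cdot)-z)>0$.

(iii) $x$ has *vanishing quadratic variation* if $\omega_x(k)\to0$ as $k\downarrow0$, where

$$\omega_x(k)=\sup_{0\le t_0\le\dots\le t_m\le T}\ \sum_{j=1}^m\psi_k\big(|x(t_j)-x(t_{j-1})|\big),\qquad\psi_k(a)=\min\{a^2,2ka\}.$$

By (1) and (5), every energy solution is an integral curve. Multiplying $G$ by a positive function does not change its integral curves.

**Lemma 2.2.** *Elements of $W_p(0,T)$, and curves that are Hölder continuous in $H$ of order $\gamma\in(1/2,1]$, have vanishing quadratic variation.*

*Proof.* The second assertion follows from $\psi_k(a)\le a^{1/\gamma}(2k)^{2-1/\gamma}$.

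Let $w\in W_p(0,T)$, $s<t$ and $\varepsilon>0$. Choose $r\in[s,t]$ with $w(r)\in E$ and $\|w(r)\|\le\|w\|+\varepsilon$ almost everywhere on $[s,t]$. Formula (5) with $z=w(r)$ gives

$$|w(t)-w(r)|^2+|w(s)-w(r)|^2\le2\int_s^t\|w'\|_*(2\|w\|+\varepsilon).$$

Hence $|w(t)-w(s)|^2\le8\int_s^t\|w'\|_*\|w\|$.

Now write $x\in W_p(0,T)$ as $y+w$, with $y\in C^1([0,T];E)$ and $w$ arbitrarily small in $W_p(0,T)$. Since $\psi_k(a+b)\le4\psi_k(a)+4\psi_k(b)$,

$$\omega_x(k)\le8k\int_0^T|y'|+32\int_0^T\|w'\|_*\|w\|.$$

The assertion follows. □

## 3. Main results

We use the following hypotheses. Only (A1) is needed outside the existence theory.

**Assumption 1.**

- (A1) $G:D\subset E\to E^*$ is pseudomonotone.
- (A2) $D=E$, and $G$ is demicontinuous, that is, norm-to-weak continuous.
- (A3) There are $p\in(1,\infty)$ and $c,K>0$ such that $\langle Gu,u\rangle\ge c\|u\|^p-K$ and $\|Gu\|_*\le K(1+\|u\|^{p-1})$ for all $u\in E$.
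- (A4) $G$ is demiclosed at zero: if $u_n\rightharpoonup u$ in $E$ and $\|Gu_n\|_*\to0$, then $Gu=0$.

Condition (A4) holds for demicontinuous monotone mappings on $E$, by Minty's argument. It also holds for sequentially weakly continuous mappings.

**Algorithm 1** (implicit Euler method). Take $y_0\in H$ and steps $\lambda_1,\dots,\lambda_N>0$.

*Step 1.* For $j=1,\dots,N$, find $y_j\in D$ with
$$y_j+\lambda_jGy_j=y_{j-1}.\tag{7}$$

*Step 2.* Put $\sigma_0=0$ and $\sigma_j=\lambda_1+\dots+\lambda_j$. Define $y(0)=y_0$ and $y(t)=y_j$ for $t\in(\sigma_{j-1},\sigma_j]$.

Any sequence satisfying (7) is called an *Euler sequence*. Note that (7) forces $Gy_j\in H$. A *mild solution* is a continuous curve $u:[0,T]\to H$ that is a uniform limit of such step functions with $\sigma_N=T$ and $\max_j\lambda_j\to0$.

We begin with uniqueness.

**Theorem 3.1.** *Suppose* (A1) *holds, and let $x,y$ be energy solutions on $[0,T]$. There are nondecreasing functions $\alpha,\beta:[0,T]\to[0,T]$ with $\alpha(\tau)+\beta(\tau)=\tau$ such that*

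$$\tau\mapsto|x(\alpha(\tau))-y(\beta(\tau))|$$

*is nonincreasing. If $x(0)=y(0)$, then $x=y$.*

*Proof.* Put $\varphi(s,t)=|x(s)-y(t)|^2$. Let $R_x$ be the set of $s\in(0,T)$ such that $x(s)\in D$ and $s$ is a Lebesgue point of $x'$ and of $\langle x',x\rangle$, with values $-Gx(s)$ and $-\langle Gx(s),x(s)\rangle$. This set has full measure. By (5), for $s\in R_x$ and *every* $z\in E$,

$$\frac{d}{ds}|x(s)-z|^2=-2\langle Gx(s),x(s)-z\rangle.\tag{8}$$

Define $R_y$ in the same way.

*Step 1: a common truncation level.* Fix $\varepsilon\in(0,T)$. Choose $\Lambda$ so large that

$$\int_{\{\|x\|>\Lambda\}}(1+4\|x'\|_*\|x\|)<\varepsilon,$$

and so that the same holds for $y$. The function $a=1+2\|x'\|_*(\|x\|+\Lambda)$ is integrable, and its integral over $\{\|x\|>\Lambda\}$ is less than $\varepsilon$. By inner regularity there is a compact set $X\subset R_x\cap\{\|x\|\le\Lambda\}$ with

$$\int_{[0,T]\setminus X}a<\varepsilon.$$

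Define $b$ and $Y$ from $y$ in the same way. Since $a,b\ge1$, the complements of $X$ and $Y$ in $[0,T]$ have measure less than $\varepsilon$. Consider the continuous function

$$\Psi(s,t)=\varphi(s,t)-\varepsilon(s+t)-\int_{[0,s]\setminus X}a-\int_{[0,t]\setminus Y}b.$$

*Step 2: one move.* Let $(s,t)\in X\times Y$ with $s<\max X$ and $t<\max Y$. We claim that one coordinate can be strictly increased, by at most $2\varepsilon$, so that the new point lies in $X\times Y$ and $\Psi$ does not increase.

By (4) and symmetry, we may assume $\langle Gx(s),x(s)-y(t)\rangle\ge0$. By (8) there is $\delta\in(0,\varepsilon)$ with $s+\delta\le\max X$ and

$$\varphi(s+\delta,t)\le\varphi(s,t)+\varepsilon\delta.$$

Let $s'=\min(X\cap[s+\delta,T])$. The interval $[s+\delta,s')$ misses $X$, so $s'-s\le2\varepsilon$. Since $\|y(t)\|\le\Lambda$, formula (5) gives

$$\varphi(s',t)-\varphi(s+\delta,t)\le\int_{s+\delta}^{s'}a.$$

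Thus $\Psi(s',t)\le\Psi(s,t)$, as claimed.

*Step 3: the time changes.* Start from $(\min X,\min Y)$ and repeat the move by transfinite recursion, taking coordinatewise limits at limit ordinals. The points stay in the compact set $X\times Y$, and $\Psi$ never increases. Since $s+t$ increases strictly, the process stops at a countable ordinal. At its last point $s=\max X$ or $t=\max Y$, so $s+t\ge T-\varepsilon$.

For $\tau\in[0,T]$, let $(\alpha_\varepsilon(\tau),\beta_\varepsilon(\tau))$ be the first point of this chain with $s+t\ge\tau$, or the last point if there is none. Both functions are nondecreasing, and

$$|\alpha_\varepsilon(\tau)+\beta_\varepsilon(\tau)-\tau|\le2\varepsilon.$$

Moreover, for $\tau\le\tau'$,

$$\varphi(\alpha_\varepsilon(\tau'),\beta_\varepsilon(\tau'))\le\varphi(\alpha_\varepsilon(\tau),\beta_\varepsilon(\tau))+2\varepsilon(T+1).$$

Helly's selection theorem gives pointwise limits $\alpha,\beta$ along a sequence $\varepsilon\to0$. They have the required properties, because $\varphi$ is continuous.

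*Step 4: uniqueness.* Let $x(0)=y(0)$. Then $w:=x\circ\alpha=y\circ\beta$. The functions $\alpha,\beta$ are Lipschitz, with $\alpha'+\beta'=1$ almost everywhere. By (6), for almost every $\tau$ we have $w(\tau)\in D$ and

$$\alpha'(\tau)\,Gw(\tau)=-w'(\tau)=\beta'(\tau)\,Gw(\tau)\quad\text{in }E^*.$$

Let $\tau_0$ be the infimum of the times at which $w$ is a zero of $G$, with $\tau_0=T$ if there are none. Then $\alpha(\tau)=\beta(\tau)=\tau/2$ on $[0,\tau_0]$. Hence $x=y$ on $[0,\tau_0/2]$.

Suppose $\tau_0<T$. Then $w(\tau_0)$ is a limit in $H$ of zeros of $G$. By (1) and (5), the distance from an energy solution to any zero is nonincreasing. The same therefore holds for its distance to $w(\tau_0)$. So both $x$ and $y$ equal $w(\tau_0)$ on $[\tau_0/2,T]$.

In either case $x=y$ on $[0,T/2]$. Repeating the argument on the remaining interval gives $x=y$ on $[0,(1-2^{-n})T]$ for every $n$, and hence on $[0,T]$. □

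The next lemma takes the place of Minty's argument in the existence proof.

**Lemma 3.2.** *Suppose* (A1)–(A4) *hold, and let $u_n\rightharpoonup u$ in $E$.*

(i) $\liminf_n\langle Gu_n,u_n-u\rangle\ge0$.

(ii) *If $\langle Gu_n,u_n-u\rangle\to0$ and $\langle Gu,e\rangle>0$, then $\liminf_n\langle Gu_n,e\rangle>0$.*

*Proof.* We first show that, for $z\in E$,

$$\langle Gz,u-z\rangle>0\ \Longrightarrow\ \liminf_n\langle Gu_n,u_n-z\rangle>0.\tag{9}$$

By (3), $c_n:=\langle Gu_n,u_n-z\rangle$ is positive for large $n$; discard the other terms. Given $h\in E$, use (A2) to choose $t>0$ with $\langle G(z+th),u-z-th\rangle>0$. For large $n$, (3) gives $\langle Gu_n,u_n-z-th\rangle>0$, that is,

$$\langle c_n^{-1}Gu_n,h\rangle<1/t.$$

The same reasoning applies to $-h$. By the uniform boundedness principle, $\sup_n\|Gu_n\|_*/c_n<\infty$.

If a subsequence of $c_n$ tended to zero, (A4) would give $Gu=0$. Then (1) would give $\langle Gz,z-u\rangle\ge0$, a contradiction. This proves (9).

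If $Gu=0$, then (i) follows from (1), and (ii) is vacuous. Otherwise take any $e$ with $\langle Gu,e\rangle>0$. For all small $t>0$, (9) applies to $z=u-te$ and gives

$$\liminf_n\big(\langle Gu_n,u_n-u\rangle+t\langle Gu_n,e\rangle\big)>0.$$

This proves (ii). Since $\{Gu_n\}$ is bounded, letting $t\to0$ proves (i). □

**Theorem 3.3.** *Suppose* (A1)–(A4) *hold. For every $x_0\in H$, problem* (2) *has exactly one energy solution on $[0,\infty)$. It belongs to $W_p(0,T)$ for every $T>0$.*

*Proof.* Uniqueness is Theorem 3.1. For existence, we show that a Galerkin limit moves in the correct direction, and then we correct its speed.

*Step 1: the Galerkin limit.* Let $E_1\subset E_2\subset\cdots$ be finite-dimensional subspaces with dense union in $E$. By Peano's theorem, solve

$$(u_n',e)+\langle Gu_n,e\rangle=0\quad(e\in E_n)$$

in $E_n$, with $u_n(0)\to x_0$ in $H$. The estimate

$$\tfrac12\tfrac{d}{dt}|u_n|^2+c\|u_n\|^p\le K\tag{10}$$

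shows that the solutions exist on $[0,1]$ and are bounded in $C([0,1];H)\cap L^p(0,1;E)$. Along a subsequence, $u_n\rightharpoonup u$ in $L^p(0,1;E)$ and $Gu_n\rightharpoonup\chi$ in $L^q(0,1;E^*)$.

Passing to the limit in the integrated equations gives $u(t)=x_0-\int_0^t\chi$, and $u_n(t)\rightharpoonup u(t)$ in $H$ for every $t$. In particular $u\in W_p(0,1)$.

*Step 2: the direction of $\chi$.* Put $\delta_n=\langle Gu_n,u_n-u\rangle$. By the Galerkin equations and (5),

$$\limsup_n\int_0^1\delta_n\le\tfrac12|x_0|^2-\tfrac12|u(1)|^2-\int_0^1\langle\chi,u\rangle=0.\tag{11}$$

By (A3) and Young's inequality, there is $K_1$ with

$$\delta_n\ge\tfrac c2\|u_n\|^p-K_1(1+\|u\|^p).\tag{12}$$

Fix $t$ with $u(t)\in E$. Along any subsequence on which $\delta_n(t)$ is bounded above, $u_n(t)$ is bounded in $E$, and hence converges weakly in $E$ to $u(t)$. Lemma 3.2(i) therefore gives $\liminf_n\delta_n(t)\ge0$.

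By (12) and dominated convergence, the negative parts of $\delta_n$ tend to zero in $L^1$. With (11), this gives $\delta_n\to0$ in $L^1$. Pass to a subsequence with $\delta_n\to0$ almost everywhere. Then $u_n(t)\rightharpoonup u(t)$ in $E$ for almost every $t$.

By Mazur's lemma, suitable convex combinations of the tails of $\{Gu_n\}$ converge to $\chi$ almost everywhere in $E^*$. So, outside one null set,

$$\langle\chi(t),e\rangle\ge\liminf_n\langle Gu_n(t),e\rangle\quad\text{for all }e\in E.$$

By Lemma 3.2(ii), $\langle Gu(t),e\rangle>0$ implies $\langle\chi(t),e\rangle>0$. Consequently

$$\chi(t)=\lambda(t)\,Gu(t)\ \text{ with }\lambda(t)>0,\quad\text{for almost every }t\text{ with }Gu(t)\ne0.\tag{13}$$

*Step 3: the speed.* The set $S=G^{-1}(0)$ is bounded in $E$ by (A3) and weakly sequentially closed by (A4). It is therefore closed in $H$. If $x_0\in S$, the constant curve solves (2). Otherwise choose $T_1\in(0,1]$ such that the $H$-compact set $\Gamma=u([0,T_1])$ misses $S$.

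There is $\kappa>0$ with

$$\|Gw\|_*\ge\kappa(1+\|w\|^{p-1})\qquad(w\in\Gamma\cap E).$$

For large $\|w\|$ this follows from coercivity. If it failed on a bounded subset of $E$, reflexivity and (A4) would produce a point of $\Gamma\cap S$.

Hence the measurable function $\lambda=\|\chi\|_*/\|Gu\|_*$ satisfies

$$\lambda(1+\|u\|^p)\le\kappa^{-1}\|\chi\|_*(1+\|u\|)\in L^1(0,T_1).$$

Thus $\theta(t)=\int_0^t\lambda$ is absolutely continuous and strictly increasing. Put $x=u\circ\theta^{-1}$. By (6) and (13),

$$\int_0^{\theta(T_1)}\|x\|^p=\int_0^{T_1}\lambda\|u\|^p<\infty,\qquad\int_0^{\theta(t)}Gx=\int_0^t\chi=x_0-x(\theta(t)).$$

By the growth condition, $x\in W_p(0,\theta(T_1))$. So $x$ is an energy solution.

*Step 4: continuation.* By uniqueness, the local solutions combine to a solution on a maximal interval $[0,T^*)$, and this solution satisfies (10). If $T^*<\infty$, then $x\in W_p(0,T^*)$, so $x$ has a limit in $H$ at $T^*$. Restarting from this limit contradicts maximality. □

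*Remark 3.4.* (i) For norm continuous $G$, condition (A4) is only a normalization. Under (A1)–(A3), the zero set $S$ is nonempty, bounded, closed and convex; apply the existence theorem of [21] and Minty's lemma on a large ball. The mapping

$$u\mapsto\operatorname{dist}_E(u,S)^{p-1}\,Gu/\|Gu\|_*,$$

extended by zero on $S$, is then continuous and satisfies (A1)–(A4).

(ii) A forcing term cannot be added in Theorem 3.1. On $\mathbb R$, the mapping $Gx=1+\sqrt{|x|}$ is pseudomonotone, and both $0$ and $-t^2/4$ solve $x'+Gx=1$.

We turn to Algorithm 1. The following estimate involves no modulus of continuity of $G$.

**Theorem 3.5.** *Suppose* (A1) *holds. Let $x:[0,T]\to H$ be an integral curve, and let $y_0,\dots,y_N$ be an Euler sequence with $|y_j-y_{j-1}|\le k$ for all $j$. There are $m\le N$ and times $0=t_0\le\dots\le t_m\le T$, with $m=N$ or $t_m=T$, such that*

$$|x(t)-y_j|\le\big(|x(0)-y_0|^2+\omega_x(k)\big)^{1/2}+k\qquad(t_{j-1}\le t\le t_j,\ 1\le j\le m).$$

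*Proof.* Suppose $t_{j-1}<T$ has been defined and $j\le N$. Put $\zeta=y_{j-1}-y_j=\lambda_jGy_j$. Let $t_j$ be the first $t\in[t_{j-1},T]$ with $(\zeta,x(t)-y_j)\le0$, or $T$ if there is none. Stop when $t_j=T$ or $j=N$.

Since $x$ is an integral curve, for $t\in[t_{j-1},t_j]$ we have

$$|x(t)-y_j|\le|x(t_{j-1})-y_j|\le|x(t_{j-1})-y_{j-1}|+k.\tag{14}$$

If $t_j<T$, the points $x_-=x(t_{j-1})$ and $x_+=x(t_j)$ satisfy

$$|x_+-y_j|\le|x_--y_j|,\qquad(\zeta,x_+-y_j)\le0.\tag{15}$$

These two inequalities give

$$\begin{aligned}|x_+-y_j|^2&\le|x_--y_{j-1}|^2+2(\zeta,x_--y_j)-|\zeta|^2\\&\le|x_--y_{j-1}|^2+2|\zeta|\,|x_+-x_-|-|\zeta|^2.\end{aligned}\tag{16}$$

The sum of the last two terms is at most $\psi_k(|x_+-x_-|)$. Summing yields

$$|x(t_j)-y_j|^2\le|x(0)-y_0|^2+\omega_x(k)\qquad(j<m).$$

Now apply (14). □

**Corollary 3.6.** *Suppose* (A1) *holds. Let $x$ be an integral curve of vanishing quadratic variation, and let $u$ be a mild solution with $u(0)=x(0)$. Then the range of one of these curves contains the range of the other. This applies if $x$ is an energy solution, or a mild solution that is Hölder continuous of order greater than $1/2$.*

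*Proof.* Since $u$ is uniformly continuous, the largest increments of the Euler sequences defining it tend to zero. Apply Theorem 3.5 to these sequences. If $m=N$ infinitely often, the range of $u$ lies in that of $x$. Otherwise $t_m=T$ infinitely often, and the reverse inclusion holds.

In view of Lemma 2.2, it remains to check that a mild solution $w$ is an integral curve. Suppose $Gz\in H$ and $(Gz,w(\cdot)-z)>0$ on $[s,t]$. In all sufficiently close approximations, the iterates belonging to $[s,t]$ satisfy $(Gz,y_j-z)>0$. For $j\ge1$, (1) and (7) then give $(y_{j-1}-y_j,y_j-z)\ge0$, so $|y_j-z|\le|y_{j-1}-z|$. In the limit, $|w(t)-z|\le|w(s)-z|$. □

We now show that this corollary fails at exponent $1/2$. The first ingredient is an interpolation lemma.

**Lemma 3.7.** *Let $E$ be a Hilbert space with inner product $[\cdot,\cdot]$, and let $z\in E$ and $r>0$. Suppose that points $x_a$, unit vectors $g_a$ and real numbers $t_a$ satisfy*

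$$[g_a,x_a-w]\ge2r\quad\text{if }w=z,\text{ or if }w=x_b\text{ with }b\ne a\text{ and }t_b\ge t_a.\tag{17}$$

*Then there is a pseudomonotone mapping $g:E\to E$ with $g(x_a)=g_a$ for all $a$, and*

$$\|g(x)\|=\min\{1,\|x-z\|/r\},\qquad[g(x),x-z]\ge r\|g(x)\|^2,\qquad\|g(x)-g(y)\|^2\le\tfrac2r\|x-y\|.$$

*Proof.* Distances and projections in this proof are taken in $E$. Put $c_a=x_a-rg_a$, and let $K_t$ be the closed convex hull of $z$ and all $c_b$ with $t_b\ge t$. By (17), $[g_a,w-c_a]\le0$ for $w\in K_{t_a}$. So $c_a$ is the projection of $x_a$ onto $K_{t_a}$.

Extend the chain $\{K_t\}$ to a maximal chain $\mathcal K$ of closed convex sets containing $z$. Both $\{z\}$ and $E$ belong to $\mathcal K$.

We claim that if $\|x-z\|\ge r$, then some $K\in\mathcal K$ has $\operatorname{dist}(x,K)=r$. Suppose not. Let $K^-$ be the closure of the union of the members at distance greater than $r$ from $x$. Let $K^+$ be the intersection of the remaining members. Then $K^-\subset K^+$ and $\operatorname{dist}(x,K^-)\ge r$. By weak compactness, $K^+$ contains a point $y$ with $\|x-y\|\le r$. The sets

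$$\overline{\operatorname{conv}}\big(K^-\cup\{z+\vartheta(y-z)\}\big),\qquad0\le\vartheta\le1,$$

lie between $K^-$ and $K^+$, so they belong to $\mathcal K$ by maximality. Their distance from $x$ is continuous in $\vartheta$, and it therefore takes the value $r$. This contradiction proves the claim.

For $\|x-z\|\ge r$, choose such a set $K(x)$, with $K(x_a)=K_{t_a}$. This is consistent, because (17) makes the points $x_a$ distinct. For $\|x-z\|<r$, put $K(x)=\{z\}$. Define

$$g(x)=(x-P_{K(x)}x)/r.$$

Then $g(x_a)=g_a$, and the first two displayed properties are immediate.

Any two points can be labelled $x,y$ so that $K(y)\subset K(x)$ and $\|g(y)\|\le\|g(x)\|$. Indeed, a strict inclusion forces $\|g(x)\|=1$. Since $P_{K(y)}y\in K(x)$, the projection inequality gives

$$[g(x),x-y]\ge r[g(x),g(x)-g(y)]\ge\tfrac r2\|g(x)-g(y)\|^2.\tag{18}$$

This proves the Hölder estimate. It also proves (1) for both orders of the pair. The inequality $[g(x),x-y]\ge0$ always holds. If $[g(x),y-x]\ge0$, then $g(x)=g(y)$ by (18), and so $[g(y),y-x]\ge0$. □

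The second ingredient is a family of travelling fronts. From here to the end of the section,

$$E=W^{1,2}(0,2),\qquad H=L^2(0,2).$$

Let $F_0$ take the values $1,\frac34,\frac14,0$ on $(-\infty,-1]$, $(-1,0]$, $(0,1]$, $(1,\infty)$, respectively. For $0<\eta<1$ put

$$F(\rho)=\frac1\eta\int_0^\eta F_0(\rho-s)\,ds,\qquad d^\sharp=F-F(\cdot+1),\qquad d^\flat=F\,\mathbf 1_{(-1,\infty)}.$$

The function $F$ is Lipschitz and nonincreasing. It equals $1$ on $(-\infty,-1]$ and $0$ on $[2,\infty)$, and it satisfies $F\ge F_0$ and $F(0)=\frac34$. The functions $d^\sharp,d^\flat$ are nonnegative and vanish outside $[-2,2]$. Also $\int d^\sharp=1\le\int d^\flat$. As $\eta\to0$, we have the following limits.

| $d$ | $\int d$ | $\int dF$ | $\int_{-\infty}^0d$ | $\int d\,(F(\cdot-1)-F)$ |
|---|---|---|---|---|
| $d^\sharp$ | $1$ | $11/16$ | $3/4$ | $1/4$ |
| $d^\flat$ | $1$ | $5/8$ | $3/4$ | $5/16$ |

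Here $\int dF$ means $\int d(\rho)F(\rho)\,d\rho$. Fix $\eta$ small, and then an integer $Q\ge2$ large, so that for both choices of $d$,

$$\begin{gathered}1\le\int d\le2,\qquad\int dF<0.7,\qquad\int d\,(F(\cdot-1)-F)>0.2,\\\int_{-\infty}^{-1/Q}d>0.74,\qquad F(2/Q)>0.74.\end{gathered}\tag{19}$$

Let $\{v_n\}_{n\ge1}$ be a sequence in $V=[0.96,1]$ that has every point of $V$ as a cluster point. Put $h_n=Q^{-n}$ and

$$X_n(t)(\xi)=v_nF\Big(\frac{\xi-t}{h_n}\Big)\qquad(0<\xi<2,\ 0\le t\le1).$$

Finally, set

$$x_0^n=0,\qquad x_i^n=X_n(ih_n),\qquad d_i^n=x_i^n-x_{i-1}^n\qquad(1\le i\le Q^n).$$

All these functions belong to $E$.

**Lemma 3.8.** *Let $1\le i\le Q^n$. Then*

$$(d_i^n,w-x_i^n)\ge v_nh_n/100$$

*in each of the following cases:* (a) *$w=X_m(t)$ with $m\ne n$ and $t\ge ih_n$;* (b) *$w=x_j^n$ with $j>i$;* (c) *$w$ is the constant function $1$.*

*Proof.* Use the variable $\rho=\xi/h_n-i$. Then $x_i^n=v_nF(\rho)$ and $d_i^n=v_nd(\rho)$, where $d=d^\flat$ if $i=1$ and $d=d^\sharp$ if $i\ge2$. In both cases the support of $d$ corresponds to a subset of $[0,2]$. Hence

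$$(d_i^n,w-x_i^n)=v_nh_n\Big(\int dw-v_n\int dF\Big),$$

where $dw$ is again a pointwise product, integrated in $\rho$.

In case (a), monotonicity of $F$ gives $w\ge v_mF(Q^{m-n}\rho)$. If $m>n$, then $F(Q^{m-n}\rho)=1$ for $\rho\le-1/Q$. If $m<n$, then $F(Q^{m-n}\rho)\ge F(2/Q)$ on the support of $d$. Either way, (19) gives

$$\int dw\ge0.96\cdot0.74>0.71,$$

whereas $v_n\int dF<0.7$.

In case (b), $w\ge v_nF(\rho-1)$, so the bracket exceeds $0.2v_n$. In case (c), it exceeds $0.3$. □

**Theorem 3.9.** *Let $E=W^{1,2}(0,2)$ and $H=L^2(0,2)$. There is a pseudomonotone mapping $G:E\to E^*$ with the following properties.*

(i) *$G$ has bounded range, is globally Hölder continuous of order $1/2$, has exactly one zero, and satisfies* (A4).

(ii) *For each $n$, the points $0=x_0^n,x_1^n,\dots,x_{Q^n}^n$ form an Euler sequence with constant step $h_n$. For every $v\in[0.96,1]$, a subsequence of the associated step functions converges uniformly in $H$ to*

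$$u_v(t)=v\,\mathbf 1_{(0,t)},\qquad0\le t\le1.$$

*Thus the $u_v$ are mild solutions. They are Hölder continuous of order $1/2$, and the ranges of any two of them meet only at $0$.*

(iii) *Problem* (2) *with $x_0=0$ has no energy solution on any interval $[0,T]$, $T>0$. This remains true if $G$ is multiplied by any positive function.*

*Proof.* Choose $C_0\ge1$ with $\|w\|_\infty\le C_0\|w\|$ on $E$. By (19), testing against the constant function $1$ for the lower bound,

$$v_nh_n/\sqrt2\le\|d_i^n\|_*\le2C_0v_nh_n.\tag{20}$$

Let $R:E\to E^*$ be the Riesz isomorphism. For $a=(n,i)$ with $1\le i\le Q^n$, put

$$x_a=x_i^n,\qquad t_a=ih_n,\qquad g_a=-R^{-1}d_i^n/\|d_i^n\|_*.$$

Let $z$ be the constant function $1$, and let $r=1/(400C_0)$. Since

$$[g_a,x_a-w]=(d_i^n,w-x_i^n)/\|d_i^n\|_*,$$

Lemma 3.8 and (20) give (17). Let $g$ be the mapping of Lemma 3.7.

By (17), distinct points $x_a$ are at distance at least $2r$ in $E$. By (20), the numbers $\|d_i^n\|_*/h_n$ lie in $[\frac12,2C_0]$. Hence the function $x_a\mapsto\|d_i^n\|_*/h_n$ is Lipschitz, and it extends to a Lipschitz function $\mu:E\to[\frac12,2C_0]$. Define

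$$Gx=\mu(x)\,Rg(x).$$

This mapping is pseudomonotone, has bounded range, and is Hölder continuous of order $1/2$. Its only zero is $z$, and $\|Gw_k\|_*\to0$ implies $w_k\to z$. This proves (i).

By construction $Gx_i^n=-d_i^n/h_n$, which is (7) with step $h_n$. If $(i-1)h_n<t\le ih_n$, the functions $x_i^n$ and $v_n\mathbf 1_{(0,t)}$ differ by at most $1$, and only on an interval of length $3h_n$. Thus

$$|x_i^n-v_n\mathbf 1_{(0,t)}|^2\le3h_n.$$

Since every $v\in V$ is a cluster point of $\{v_n\}$, and $|u_v(t)-u_v(s)|=v|t-s|^{1/2}$, this proves (ii).

Suppose $x$ is an energy solution from $0$ for a positive multiple of $G$. It is an integral curve of $G$, and it has vanishing quadratic variation by Lemma 2.2. It is not constant, because $G0\ne0$. After shortening its interval, we may assume that it is still nonconstant and that $|x|\le1/2$.

The range of $x$ cannot contain $u_v(1)$, whose norm is $v>1/2$. By Corollary 3.6, it is therefore contained in the range of every $u_v$. Hence $x\equiv0$, a contradiction. This proves (iii). □

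**Corollary 3.10.** *For every $p\in(1,\infty)$, Theorem 3.3 becomes false if the growth bound in* (A3) *is replaced by $\|Gu\|_*\le K(1+\|u\|^p)$, even for norm continuous mappings.*

*Proof.* With $G$, $z$ and $r$ as above, put $G_pu=(1+\|u\|^p)G(u+z)$. This mapping is continuous and pseudomonotone, and it satisfies (A4) and the relaxed growth bound. By Lemma 3.7, $\langle G_pu,u\rangle$ is nonnegative, and it is at least $\frac r2\|u\|^p$ when $\|u\|\ge r$. So coercivity holds. By Theorem 3.9(iii), no energy solution for $G_p$ starts at $-z$. □

## 4. Application to quasiconvex minimization problem

A natural way to minimize a lower semicontinuous quasiconvex function on a Hilbert space $H$ is to project successively onto its sublevel sets. Accordingly, let $C(t)$, $0\le t\le1$, be nonempty closed convex subsets of $H$ with $C(t)\subset C(s)$ for $s\le t$.

**Algorithm 2** (catching-up algorithm [18]). Take $y_0\in C(0)$ and a partition $\pi:0=t_0<\dots<t_N=1$ of mesh $|\pi|$. Compute

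$$y_j=P_{C(t_j)}y_{j-1}\qquad(1\le j\le N).$$

Put $y^\pi(t)=y_j$ for $t\in[t_j,t_{j+1})$, and $y^\pi(1)=y_N$.

Each step is now uniquely determined and nonexpansive. Nevertheless the same threshold appears. Consider the Hölder condition

$$\sup_{x\in C(s)}\operatorname{dist}(x,C(t))\le L(t-s)^\gamma\qquad(0\le s\le t\le1).\tag{21}$$

**Theorem 4.1.** (i) *If* (21) *holds with $\gamma>1/2$, then for each $y_0\in C(0)$ there is a curve $y:[0,1]\to H$ such that, for every partition $\pi$,*

$$\sup_{0\le t\le1}|y^\pi(t)-y(t)|\le4L|\pi|^{\gamma-1/2}.$$

(ii) *There is a shrinking family of compact convex subsets of $L^2(0,2)$ that satisfies* (21) *with $\gamma=1/2$ and $L=1$, and a point $y_0\in C(0)$, for which $y^\pi(1)$ has a continuum of cluster points along uniform partitions with $|\pi|\to0$.*

*Proof.* (i) Let $\pi'$ refine $\pi$, and put $x=y^{\pi'}$. If $s<t$ are points of $\pi'$, then

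$$|x(t)-z|\le|x(s)-z|\qquad(z\in C(t)),\tag{22}$$

because all the intermediate projections fix $z$. Taking $z=P_{C(t)}x(s)$ gives

$$|x(t)-x(s)|\le2L(t-s)^\gamma.\tag{23}$$

Let $t_j$ and $y_j$ refer to $\pi$. Put $\zeta=y_{j-1}-y_j$, $x_-=x(t_{j-1})$ and $x_+=x(t_j)$. Both inequalities in (15) hold: the first by (22), and the second because $x_+\in C(t_j)$. So (16) and (23) give

$$|x(t_j)-y_j|^2\le\sum_{l\le j}|x(t_l)-x(t_{l-1})|^2\le4L^2|\pi|^{2\gamma-1}.$$

Using (23) between consecutive points of $\pi$, we obtain

$$\sup_t|y^{\pi'}(t)-y^\pi(t)|\le4L|\pi|^{\gamma-1/2}.$$

Any two partitions have a common refinement. Hence the functions $y^\pi$ are uniformly Cauchy as $|\pi|\to0$. Letting $|\pi'|\to0$ gives the estimate.

(ii) Let $C(t)$ be the closed convex hull in $H=L^2(0,2)$ of

$$\{X_n(s):\ n\ge1,\ t\le s\le1\}.$$

The nonincreasing functions with values in $[0,1]$ form a compact convex subset of $H$, so $C(t)$ is compact. Moreover,

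$$|X_n(t)-X_n(s)|^2\le\|X_n(t)-X_n(s)\|_{L^1}\le|t-s|.$$

By convexity, (21) holds with $\gamma=1/2$ and $L=1$. Since $X_n(0)\to0$ in $H$, we may take $y_0=0\in C(0)$.

For $s\ge ih_n$ we have $(d_i^n,X_m(s)-x_i^n)\ge0$. This is Lemma 3.8 if $m\ne n$. If $m=n$, both factors are nonnegative functions. Therefore

$$x_i^n=P_{C(ih_n)}x_{i-1}^n.$$

So Algorithm 2 with mesh $h_n$ ends at $X_n(1)$. These end points accumulate at $v\mathbf 1_{(0,1)}$ for every $v\in V$. □

## 5. Example

The following nonlocal diffusion equation illustrates Theorem 3.3. It is related to the equations studied by Chipot and Lovat [5], but its coefficient may depend on position and need not be Lipschitz in the nonlocal quantity.

**Example 5.1.** Let $O\subset\mathbb R^d$ be bounded and open, and let $p\ge2$. Let $a:O\times[0,\infty)\to[a_0,a_1]\subset(0,\infty)$ be measurable in its first variable, and continuous and nonincreasing in its second. Consider

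$$\partial_tu=\operatorname{div}\big(a(\xi,\sigma)|\nabla u|^{p-2}\nabla u\big),\qquad\sigma=\int_Oa(\xi,\sigma)|\nabla u|^p\,d\xi,\qquad u|_{\partial O}=0.\tag{24}$$

Take $E=W_0^{1,p}(O)$ with $\|u\|=\|\nabla u\|_{L^p}$, and $H=L^2(O)$. The function

$$\Phi(u,s)=\int_Oa(\xi,s)|\nabla u|^p\,d\xi-s$$

is continuous, is convex in $u$, and satisfies $\Phi(u,s)-\Phi(u,s')\ge s'-s$ for $s\le s'$. So $\Phi(u,\cdot)$ has a unique zero $\sigma(u)\ge0$, and this zero depends continuously on $u$. Equation (24) is (2) for the continuous mapping

$$Gu=p^{-1}D_u\Phi(u,\sigma(u)).$$

To verify (1), suppose $\langle Gu,w-u\rangle\ge0$. Convexity gives $\Phi(w,\sigma(u))\ge0$, so $\sigma(w)\ge\sigma(u)$. Then $\Phi(u,\sigma(w))\le0=\Phi(w,\sigma(w))$, and convexity gives $\langle Gw,w-u\rangle\ge0$.

The bounds $\langle Gu,u\rangle\ge a_0\|u\|^p$ and $\|Gu\|_*\le a_1\|u\|^{p-1}$ give (A3) and (A4). Hence (24) has exactly one energy solution for every initial value in $L^2(O)$.

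The mapping $G$ need not be monotone. Let $p=2$ and $a=a(s)$. Along a ray $u=\rho e$ with $\|e\|=1$ and $\rho>0$, the number $\sigma$ increases from $0$ to $\infty$, and $\langle Gu,e\rangle=\sqrt{\sigma a(\sigma)}$. Monotonicity therefore fails whenever $s\mapsto sa(s)$ is not nondecreasing.

## 6. Conclusion

For pseudomonotone mappings in separable reflexive Banach spaces, the two main theorems on monotone evolution equations have different fates. Energy solutions are always unique, and they exist under (A2)–(A4). The implicit Euler method, however, can diverge for a bounded and uniformly continuous mapping.

Quadratic variation separates the two situations. Every mild solution follows the path of any integral curve of vanishing quadratic variation from the same point, in the sense of Corollary 3.6. At Hölder exponent $1/2$, a continuum of different paths can occur.

We have not decided whether existence persists for growth exponents strictly between $p-1$ and $p$, or whether (A4) can be omitted from Theorem 3.3 without rescaling the mapping.

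## References

[1] Ph. Bénilan, *Équations d'évolution dans un espace de Banach quelconque et applications*, Thèse d'État, Orsay, 1972.

[2] O. A. Boikanyo and H. Zegeye, *Split equality variational inequality problems for pseudomonotone mappings in Banach spaces*, Stud. Univ. Babeş-Bolyai Math. **66** (2021), 139–158.

[3] R. I. Boţ, E. R. Csetnek, and P. T. Vuong, *The forward-backward-forward method from continuous and discrete perspective for pseudo-monotone variational inequalities in Hilbert spaces*, European J. Oper. Res. **287** (2020), 49–60. arXiv:1808.08084.

[4] H. Brezis, *Équations et inéquations non linéaires dans les espaces vectoriels en dualité*, Ann. Inst. Fourier **18** (1968), 115–175.

[5] M. Chipot and B. Lovat, *Some remarks on non local elliptic and parabolic problems*, Nonlinear Anal. **30** (1997), 4619–4627.

[6] M. G. Crandall and T. M. Liggett, *Generation of semi-groups of nonlinear transformations on general Banach spaces*, Amer. J. Math. **93** (1971), 265–298.

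[7] A. Daniilidis, D. Drusvyatskiy, and A. S. Lewis, *Orbits of geometric descent*, Canad. Math. Bull. **58** (2015), 44–50.

[8] P. Hartman and C. Olech, *On global asymptotic stability of solutions of differential equations*, Trans. Amer. Math. Soc. **104** (1962), 154–178.

[9] N. Hirano, *Nonlinear evolution equations with nonmonotonic perturbations*, Nonlinear Anal. **13** (1989), 599–609.

[10] A. Kaltenbach and M. Růžička, *Note on the existence theory for pseudo-monotone evolution problems*, arXiv:1905.13591.

[11] S. Karamardian, *Complementarity problems over cones with monotone and pseudomonotone maps*, J. Optim. Theory Appl. **18** (1976), 445–454.

[12] Y. Kobayashi, *Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups*, J. Math. Soc. Japan **27** (1975), 640–665.

[13] Y. Kōmura, *Nonlinear semi-groups in Hilbert space*, J. Math. Soc. Japan **19** (1967), 493–507.

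[14] R. Landes and V. Mustonen, *A strongly nonlinear parabolic initial boundary value problem*, Ark. Mat. **25** (1987), 29–40.

[15] J.-L. Lions, *Quelques méthodes de résolution des problèmes aux limites non linéaires*, Dunod, Paris, 1969.

[16] W. Liu, *Existence and uniqueness of solutions to nonlinear evolution equations with locally monotone operators*, Nonlinear Anal. **74** (2011), 7543–7561. arXiv:1011.0562.

[17] M. Longinetti, P. Manselli, and A. Venturi, *On steepest descent curves for quasi convex families in $\mathbb R^n$*, Math. Nachr. **288** (2015), 420–442.

[18] J. J. Moreau, *Evolution problem associated with a moving convex set in a Hilbert space*, J. Differential Equations **26** (1977), 347–374.

[19] T. Roubíček, *Nonlinear Partial Differential Equations with Applications*, second edition, Birkhäuser, Basel, 2013.

[20] G. B. Wega, *Construction of a solution of split equality variational inequality problem for pseudomonotone mappings in Banach spaces*, J. Korean Math. Soc. **59** (2022), 595–619.

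[21] J.-C. Yao, *Variational inequalities with generalized monotone operators*, Math. Oper. Res. **19** (1994), 691–705.
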